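\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\AT}{\texttt{AboveThreshold}}
\newcommand{\lap}{\texttt{Lap}}
\newcommand{\gum}{\texttt{Gumbel}}
\newcommand{\expo}{\texttt{Expo}}
\newcommand{\mon}{\mathrm{mon}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\rbr}{\rho_{\mathrm{BR}}}
\newcommand{\KS}{\mathrm{KS}}

\title{The Exact Privacy of AboveThreshold with Gumbel Noise,\\ and Sharper Bounds for Laplace and Exponential Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the privacy cost of $\AT$, the basic step of the Sparse Vector Technique. Durfee showed that it is $\frac12(\eps_1/2+\eps_2)^2$-zCDP on monotonic queries, which is $\frac98\eps^2$ when the threshold and the queries share a noise parameter $\eps$. For Gumbel noise with a shared parameter we determine the worst case exactly, for every $\eps$ and every $f$-divergence. This gives the exact R\'enyi divergences, a closed form for the privacy profile, and optimal composition. The best constant that can replace $9/8$ is about $0.228$, and it is about $0.514$ with no monotonicity assumption. For Laplace noise we replace $9/8$ by $3/7$, and we obtain $1$ for general queries, where the known constant was $9/2$. Finally, we lower Durfee's constant at every ratio $\eps_1/\eps_2$ for Laplace, Gumbel and Exponential noise, and find its sharp leading term in each case as the ratio grows.
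\end{abstract}

\section{Introduction}

Many private algorithms scan a list of queries for the first one whose value is large. $\AT$ does this by comparing noisy query values with a noisy threshold, at a privacy cost that does not grow with the length of the list. It is usually run many times, or alongside other mechanisms. The noise that it needs is then governed by its cost under composition, most often measured by zero-concentrated differential privacy (zCDP).

While developing a quantile estimator, \citet{durfee23} improved this cost for monotonic queries. His proof bounds the length of an interval containing the privacy loss, and then applies the zCDP bound for range-bounded mechanisms. That conversion is now known in its optimal form \citep{hm25}. Further progress therefore needs more information about the privacy loss than its range.

\subsection{Our contributions}

Our main result is an exact analysis of $\AT$ with Gumbel noise and $\eps_1=\eps_2=\eps$, which is the Gumbel setting of Durfee's theorem. We show that the worst case of any $f$-divergence, over query streams of any length, lies in an explicit one-parameter family. The exact R\'enyi divergences, privacy profile, composition bound and zCDP constant all follow, for monotonic and for general queries.

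A second argument covers Laplace noise, and also Gumbel noise with $\eps_1\ne\eps_2$, which Durfee's theorem excludes. The table gives the coefficient of $\eps^2$ in the zCDP guarantee when $\eps_1=\eps_2=\eps$.

\begin{center}
\begin{tabular}{llcl}
\toprule
Noise & Queries & Previous & This work\\
\midrule
$\gum$ & monotonic & $9/8$ & $c_\mon\approx0.228$, optimal\\
$\gum$ & general & $9/2$ & $c_\gen\approx0.514$, optimal\\
$\lap$ & monotonic & $9/8$ & at most $3/7$\\
$\lap$ & general & $9/2$ & at most $1$\\
$\expo$ & monotonic & $9/8$ & between $2/3$ and $3/(4\ln2)\approx1.082$\\
\bottomrule
\end{tabular}
\end{center}

For Gumbel and Laplace noise, our constants for general queries are below the previous constant for monotonic queries. When $\eps_1/\eps_2\to\infty$ we improve on Durfee's bound by an unbounded factor for all three distributions, with a sharp leading term. We do not determine the optimal Laplace or Exponential constant at a fixed ratio. For Exponential noise with $\eps_1\le\eps_2$ our gain is small.

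\subsection{Background literature}

The Sparse Vector Technique is due to \citet{dnrrv09}, and \citet{lsl17} give its standard pure DP analysis. The closest work to ours is \citet{durfee23}, from which we take the closed form for Gumbel noise and the one-sided bounds on the privacy loss. \citet{zw20} bound the R\'enyi divergence for general noise, with a term that depends on the length of the stream or the stopping time. \citet{liu24} compare noise distributions under pure DP and favor Exponential query noise.

Range-bounded mechanisms were introduced by \citet{dr19} and converted to zCDP by \citet{cr21}. \citet{hm25} found the optimal conversion to zCDP, and \citet{cpa26} the optimal conversion to Gaussian DP. The best earlier zCDP bounds that we know for $\AT$ apply the optimal conversions to its range and to its pure DP guarantee. As $\eps\to0$ they have the coefficients listed as previous in the table.

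Several of our techniques are borrowed. \citet{ddr20} reduce range-bounded mechanisms to a one-parameter family and obtain optimal composition by a recursion. We use their recursion with a different family. Our extremal problem is solved by a most rapid approach path, a classical idea in optimal control \citep{ss75}. Lemma~\ref{lem:score} is an infinitesimal form of group privacy for zCDP \citep{bs16}, proved by the interpolation behind the Harnack inequality of \citet{wang97}; see \citet{ac23} for the link to R\'enyi divergence. Shifting and conditioning on the noisy threshold is standard \citep{lsl17,zw20}.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} states the results, and Section~\ref{sec:quantile} applies them to quantile estimation. Appendix~\ref{app:exact} contains the exact analysis for Gumbel noise. Appendix~\ref{app:constants} derives the zCDP constants.

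\section{Preliminaries}\label{sec:prelim}

Datasets $x,x'$ come from a universe with an arbitrary symmetric neighboring relation.

\begin{definition}
Queries $\{f_i\}$ have sensitivity $\Delta$ if $|f_i(x')-f_i(x)|\le\Delta$ for all $i$ and all neighbors. They are monotonic if, for each pair of neighbors, the differences $f_i(x')-f_i(x)$ are all non-negative or all non-positive.
\end{definition}

\begin{definition}[\citealp{dmns06,bs16}]
Let $P,Q$ be the output distributions of a mechanism on two neighbors. The mechanism is $(t,\delta)$-DP if $P(S)\le e^tQ(S)+\delta$ for all neighbors and events $S$. It is $\rho$-zCDP if for all neighbors and $\alpha>1$,
\[
D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\E_P\big[(Q/P)^{1-\alpha}\big]\le\rho\alpha .
\]
\end{definition}

We write $\beta=\alpha-1$ throughout. For real $\eta\neq0$ let
\[
\rbr(\eta)=\max_{u\in[0,1]}\ln\big((1-u)e^{\eta u}+ue^{\eta(u-1)}\big)=\frac{\eta}{e^\eta-1}+\ln\frac{e^\eta-1}{\eta}-1 .
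\]
The first expression is even and convex in $\eta$, vanishes at $0$, and is at most $\eta^2/8$ by Hoeffding's lemma. We use two known results.

\begin{proposition}[\citealp{hm25}]\label{prop:br}
If $\ln(Q/P)$ takes values in an interval of length $\eta$, then $D_\alpha(P\|Q)\le\alpha\rbr(\eta)$ for all $\alpha>1$.
\end{proposition}

\begin{proposition}[\citealp{ks98,bk13}]\label{prop:ks}
For $y>0$ let $\KS(y)=\frac{y^2-1}{4\ln y}$, with $\KS(1)=\frac12$. If $X\in\{-y,1\}$ has mean zero, then $\sup_{\lambda\ne0}\lambda^{-2}\ln\E e^{\lambda X}=\KS(y)$.
\end{proposition}

By convexity, this supremum is at most $\KS(y)$ for every mean-zero $X\in[-y,1]$.

The standard $\lap$, $\gum$ and $\expo$ distributions have densities $\frac12e^{-|z|}$, $\exp(-z-e^{-z})$ and $e^{-z}1_{z\ge0}$. We write $F$ for the distribution function of the one in use.

\section{Exact Analysis for Sparse Vector Technique}\label{sec:main}

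In this section we recall the algorithm and its known guarantee, and then state our results. The proofs are in the appendices.

\subsection{Above Threshold Algorithm}

$\AT$ receives a dataset $x$, queries $f_1,\dots,f_n$ of sensitivity $\Delta$, and a threshold $T$. It draws independent $\nu_0,\nu_1,\dots$ from $F$ and outputs the first index $K$ with
\[
f_K(x)+\frac{\Delta}{\eps_2}\nu_K\ \ge\ T+\frac{\Delta}{\eps_1}\nu_0 ,
\]
or $K=\infty$ if there is none.

Worst cases are taken over all $n$, universes and query streams. Adaptive queries are covered, because the analyst sees only negative answers before the algorithm halts. Infinite streams are covered by truncating and letting $n\to\infty$.

\begin{proposition}[Theorem 1 of \citealp{durfee23}]\label{prop:durfee}
On monotonic queries, $\AT$ is $\frac12(\eps_1/2+\eps_2)^2$-zCDP with $\lap$ or $\expo$ noise, and with $\gum$ noise if $\eps_1=\eps_2$.
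\end{proposition}

\begin{definition}
Fix a noise distribution $N$ and the ratio $\theta=\eps_1/\eps_2$. Let $C^\mon_N(\theta)$ be the least $C$ such that, for every $\eps_2>0$, $\AT$ is $C\eps_2^2$-zCDP on all monotonic streams. Define $C^\gen_N(\theta)\ge C^\mon_N(\theta)$ in the same way over all streams.
\end{definition}

In this notation Proposition~\ref{prop:durfee} reads $C^\mon_N(\theta)\le(\theta+2)^2/8$.

\subsection{Exact privacy analysis for Gumbel noise}

The optimal constants are given by an elementary integral. Let
\begin{gather*}
J(\lambda,u)=2\lambda\int_0^ue^{2\lambda v}(1-v)(u-v)\,dv,\\
H_\mon(\lambda)=1+(1-e^{-\lambda})\,J\Big(\lambda,\frac1{1-e^{-\lambda}}-\frac1\lambda\Big),\qquad
H_\gen(\lambda)=\cosh\lambda+\sinh\lambda\; J\Big(\lambda,\coth\lambda-\frac1\lambda\Big).
\end{gather*}

\begin{theorem}\label{thm:constant}
With $\gum$ noise and $\eps_1=\eps_2=\eps$, $\AT$ is $c_\mon\eps^2$-zCDP on monotonic queries and $c_\gen\eps^2$-zCDP on general queries, where
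\[
c_\mon=\sup_{\lambda\ne0}\frac{\ln H_\mon(\lambda)}{\lambda^2}\in\Big(0.227,\frac14\Big],\qquad
c_\gen=\sup_{\lambda>0}\frac{\ln H_\gen(\lambda)}{\lambda^2}\in\Big(0.513,\frac{19}{36}\Big].
\]
Both constants are optimal: $C^\mon_\gum(1)=c_\mon$ and $C^\gen_\gum(1)=c_\gen$.
\end{theorem}

The decimals $0.228$ and $0.514$ quoted earlier are numerical evaluations of these suprema. No proof relies on them.

At a fixed $\eps$ we can say more. For $0<m\le1\le M$ with $m<M$, let $\omega$ be the function on $[m,M]$ given by
\[
\omega(1)=1,\qquad \omega(r)=\frac{M-r}{M-1}\quad(r>1),\qquad\omega(r)=\frac{r-m}{1-m}\quad(r<1).
\]
Put $\gamma=\frac{m^{-\beta}-M^{-\beta}}{M-m}$ and $\kappa_\alpha=\frac\beta\alpha\cdot\frac{M^\alpha-m^\alpha}{M^\beta-m^\beta}$. With an oriented integral, define
\begin{equation}\label{eq:H}
H_\alpha[m,M]=m^{-\beta}-\gamma(1-m)+2\alpha\gamma\int_1^{\kappa_\alpha}r^{2\beta-1}(\kappa_\alpha-r)\,\omega(r)\,dr .
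\end{equation}
Let $\mathcal I_\mon=\{[1,e^\eps],[e^{-\eps},1]\}$ and $\mathcal I_\gen=\{[e^{-\eps},e^\eps]\}$.

\begin{theorem}\label{thm:exact}
Run $\AT$ with $\gum$ noise and any $\eps_1=\eps_2=\eps>0$.
\begin{enumerate}
\item[(a)] For each $\alpha>1$, the supremum of $D_\alpha$ over neighbors and streams is $\frac1\beta\max_{[m,M]\in\mathcal I}\ln H_\alpha[m,M]$, where $\mathcal I=\mathcal I_\mon$ for monotonic queries and $\mathcal I=\mathcal I_\gen$ for general queries.
\item[(b)] For each $t\ge0$, the least $\delta$ giving $(t,\delta)$-DP on all monotonic streams, respectively all streams, is
\[
\delta_\mon(t)=\frac{(e^{2\eps/3}-e^{t/3})_+^3}{(e^\eps-1)^2},\qquad
\delta_\gen(t)=\frac{(e^{\eps}-e^{t/3})_+^3}{(e^\eps-1)(e^{2\eps}-1)} .
\]
\end{enumerate}
\end{theorem}

On monotonic queries, part (a) implies $2\rbr(\eps)$-zCDP (Corollary~\ref{cor:twobr}). Durfee's range bound with the optimal conversion gives $\rbr(3\eps)$, which is at least $3\rbr(\eps)$ by convexity. So the improvement is strict at every $\eps$. Corollary~\ref{cor:comp} gives the exact privacy profile of any number of calls.

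\subsection{Improved privacy analysis for all three distributions}

\begin{theorem}\label{thm:all}
For $\theta\le1$,
\[
C^\mon_\gum(\theta)\le\frac{1+\theta}8,\qquad C^\gen_\gum(\theta)\le\frac12+\frac\theta{36},\qquad
C^\mon_\lap(\theta)\le\frac14+\frac{5\theta}{28},\qquad C^\gen_\lap(\theta)\le1 .
\]
For $\theta\ge1$,
\[
C^\gen_\gum(\theta)\le\frac7{36}+\frac\theta3,\qquad C^\gen_\lap(\theta)\le\frac{1+\theta}2 .
\]
\end{theorem}

For example, the usual $\eps$-DP Laplace implementation has $\eps_1=\eps/2$ and $\eps_2=\eps/4$. It is $\frac3{32}\eps^2$-zCDP on general queries, whereas conversion from pure DP gives the coefficient $\frac12$.

\begin{theorem}\label{thm:sharp}
For every $\theta>0$ we have $\KS(\theta)\le C^\mon_\expo(\theta)\le\KS(\theta+1)$, and $C^\mon_\expo(1)>\frac23$. As $\theta\to\infty$,
\[
C^\mon_\gum\sim C^\gen_\gum\sim\frac\theta4,\qquad
C^\mon_\lap\sim C^\gen_\lap\sim\frac{\theta}{4\ln2},\qquad
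C^\mon_\expo\sim\frac{\theta^2}{4\ln\theta}.
\]
\end{theorem}

The logarithmic mean of $1$ and $\theta+1$ is below their arithmetic mean, so $\KS(\theta+1)<(\theta+2)^2/8$. Theorems~\ref{thm:all} and~\ref{thm:sharp} therefore strictly improve Proposition~\ref{prop:durfee} for every distribution and all $\eps_1,\eps_2$. Like that proposition they are quadratic bounds. For large parameters they should be combined with the generic conversions, which grow linearly.

\section{Unbounded Quantile Estimation}\label{sec:quantile}

In this section we apply the results to the estimator of \citet{durfee23}. To estimate the $q$-quantile, it runs $\AT$ with $T=0$ on $f_i(x)=|\{j:x_j<t_i\}|-q|x|$, for fixed increasing candidates $t_i$, and returns $t_K$.

\begin{corollary}
With $\gum$ noise and $\eps_1=\eps_2=\eps$, the estimator is $c_\mon\eps^2$-zCDP when neighbors differ by changing one record. It is $\frac14\eps^2$-zCDP when they differ by adding or removing one.
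\end{corollary}

\begin{proof}
Changing a record moves all counts in the same direction by at most $1$, so Theorem~\ref{thm:constant} applies. Adding a record changes each query by $-q$ or $1-q$, and removing one changes it by $q$ or $q-1$. Corollary~\ref{cor:twobr} then applies with $M/m=e^\eps$.
\end{proof}

These bounds also change how the distributions compare. At budget $\rho$ with $\eps_1=\eps_2$, Proposition~\ref{prop:durfee} gives the smallest noise variance for $\expo$, namely $9/(8\rho)$. Theorem~\ref{thm:constant} allows $\gum$ noise of variance $\pi^2c_\mon/(6\rho)<0.42/\rho$. By Theorem~\ref{thm:sharp}, no quadratic bound valid for all monotonic streams can bring the $\expo$ variance below $2/(3\rho)$. This compares noise variances only, and we have not evaluated accuracy empirically.

\appendix

\section{Exact analysis for Gumbel noise}\label{app:exact}

In this section we characterize the worst case of every $f$-divergence and deduce Theorem~\ref{thm:exact}. Both appendices use the normalization
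\[
a_i=\frac{\eps_2}{\Delta}(f_i(x)-T),\qquad d_i=\frac{f_i(x')-f_i(x)}{\Delta},\qquad Z=\frac{\nu_0}\theta .
\]
Let $P_a$ be the law of the first $k$ with $a_k+\nu_k\ge Z$. The outputs on $x$ and $x'$ have laws $P=P_a$ and $Q=P_{a+\eps_2d}$. The admissible directions are $d\in[-1,1]^n$ for general queries and $d\in[0,1]^n\cup[-1,0]^n$ for monotonic queries. Every $a\in\R^n$ and admissible $d$ occur on a universe of two datasets.

\subsection{Generalized characterization}

Take $\gum$ noise and $\eps_1=\eps_2=\eps$. Fix $0<m\le1\le M$ with $m<M$. A stream has \emph{type} $[m,M]$ on $(x,x')$ if $e^{\eps d_i}\in[m,M]$ for all $i$. The worst cases will have the following likelihood ratios.

\begin{definition}\label{def:L}
For $\kappa\in[m,M]$, let $y_\kappa=M$ if $\kappa\ge1$ and $y_\kappa=m$ otherwise. Let $U$ be uniform between $1$ and $y_\kappa$, and let $Y\in\{m,M\}$ be independent of $U$ with mean $\kappa$. Define
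\[
(R_\kappa,L_\kappa)=\begin{cases}(U,\ y_\kappa/U^2)&\text{if $U$ is strictly between $1$ and $\kappa$,}\\ (\kappa,\ Y/\kappa^2)&\text{otherwise.}\end{cases}
\]
\end{definition}

\begin{theorem}\label{thm:char}
For every convex $\Phi:(0,\infty)\to\R$, the supremum of $\E_P\Phi(Q/P)$ over streams of type $[m,M]$ equals $\max_{\kappa\in[m,M]}\E\,\Phi(L_\kappa)$.
\end{theorem}

We will encode a stream as a \emph{path}: a continuous piecewise linear function $\phi$ on $[1,\infty)$ with finitely many pieces, slopes in $[m,M]$, and $\phi(1)=1$. Write $r(s)=\phi(s)/s\in[m,M]$. Let $\xi$ have density $s^{-2}$ on $[1,\infty)$.

For each $r\in[m,M]$, let $\bar\Phi(r,y)=A(r)+(y-r)B(r)$ be the affine function of $y$ that agrees with $\Phi(y/r^2)$ at $y=m$ and $y=M$. Explicitly,
\[
A(r)=\frac{(M-r)\Phi(m/r^2)+(r-m)\Phi(M/r^2)}{M-m},\qquad B(r)=\frac{\Phi(M/r^2)-\Phi(m/r^2)}{M-m}.
\]
Set $g(r)=A(r)+\int_1^rB$. The first lemma removes the slope of the path from the problem.

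\begin{lemma}\label{lem:parts}
Every path satisfies $\E\,\bar\Phi(r(\xi),\phi'(\xi))=\E\,g(r(\xi))$. Moreover, $\E\,\Phi(L_\kappa)=\E\,g(R_\kappa)$.
\end{lemma}

\begin{proof}
We have $\phi'-r=sr'$ and $r(1)=1$, and $B$ is continuous on $[m,M]$. Integration by parts gives
\[
\int_1^\infty(\phi'-r)B(r)\,\frac{ds}{s^2}=\int_1^\infty B(r)r'\,\frac{ds}s=\int_1^\infty\Big(\int_1^{r(s)}B\Big)\frac{ds}{s^2},
\]
which is the first claim.

Let $\phi_\kappa$ be the path with slope $y_\kappa$ until $r$ reaches $\kappa$, if it does, and slope $\kappa$ afterwards. In the first phase $r(s)=y_\kappa-(y_\kappa-1)/s$, and in the second $r(s)=\kappa$. Since $1/\xi$ is uniform on $(0,1]$, the variable $r(\xi)$ has the law of $R_\kappa$. Also $\bar\Phi(r,\phi_\kappa')$ equals $\Phi(y_\kappa/r^2)$ in the first phase and $A(\kappa)=\E\,\Phi(Y/\kappa^2)$ in the second. So the second claim is the first one applied to $\phi_\kappa$.
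\end{proof}

\begin{lemma}\label{lem:mixture}
For every path, the law of $r(\xi)$ is a mixture of the laws of $R_\kappa$, $\kappa\in[m,M]$.
\end{lemma}

\begin{proof}
Let $1\le t<t'<M$ and $c=(M-t)/(M-t')>1$. The function $s(M-r(s))=Ms-\phi(s)$ is non-decreasing and starts at $M-1$. Suppose $r(s)>t'$. Then $M-t\le M-1<s(M-t')$, so $s>c$. Furthermore
\[
\frac sc\big(M-r(s/c)\big)\le s(M-r(s))<s(M-t'),
\]
so $r(s/c)>t$. Thus $\{r>t'\}$ is contained in the dilate by $c$ of $\{r>t\}$. Dilation by $c$ divides the measure $s^{-2}ds$ by $c$, so $\Pr[r(\xi)>t']\le\Pr[r(\xi)>t]/c$.

It follows that $\Pr[r(\xi)>t]/\omega(t)$ is non-increasing on $[1,M)$. It is right-continuous, so it is the upper tail of a measure on $(1,M]$ of mass $\Pr[r(\xi)>1]$. The same argument with the non-decreasing function $s(r(s)-m)$ shows that $\Pr[r(\xi)<t]/\omega(t)$, for $t\in(m,1]$, is the lower tail of a measure on $[m,1)$ of mass $\Pr[r(\xi)<1]$.

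Add these two measures, put the remaining mass at $1$, and draw $\kappa$ from the result. For $t\in[1,M)$ we have $\Pr[R_\kappa>t]=\omega(t)\Pr[\kappa>t]=\Pr[r(\xi)>t]$. The lower tails agree in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Given a stream, put $s_k=1+\sum_{i\le k}e^{a_i}$. Let $\phi$ be the path with slope $e^{\eps d_k}$ on $I_k=[s_{k-1},s_k)$ and slope $1$ on $I_\infty=[s_n,\infty)$. Since $e^{-Z}$ is standard exponential,
\[
P(K>k)=\E\exp\big(-(s_k-1)e^{-Z}\big)=\frac1{s_k},\qquad Q(K>k)=\frac1{\phi(s_k)} .
\]
This is the closed form of \citet[Lemma 3.3]{durfee23}. Hence for every outcome $k$,
\[
P(k)=\Pr[\xi\in I_k],\qquad \frac{Q(k)}{P(k)}=\E\Big[\frac{\phi'(\xi)}{r(\xi)^2}\,\Big|\,\xi\in I_k\Big].
\]
Jensen's inequality, the chord bound for $\Phi$, and the two lemmas give
\[
\E_P\Phi(Q/P)\le\E\,\Phi\Big(\frac{\phi'(\xi)}{r(\xi)^2}\Big)\le\E\,\bar\Phi(r(\xi),\phi'(\xi))=\E\,g(r(\xi))\le\max_\kappa\E\,g(R_\kappa)=\max_\kappa\E\,\Phi(L_\kappa).
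\]
The maximum exists because $\E\,g(R_\kappa)$ is continuous in $\kappa$.

By the same continuity, it suffices to approach $\E\,\Phi(L_\kappa)$ for $m<\kappa<M$. Take $S$ beyond the corner of $\phi_\kappa$. Partition $[1,S]$ with mesh $h$, using the corner as a partition point. On each interval where $\phi_\kappa$ has slope $\kappa$, replace it by two segments of slopes $M$ and $m$, with relative lengths $\frac{\kappa-m}{M-m}$ and $\frac{M-\kappa}{M-m}$. This preserves the endpoint values and changes $r$ by at most $(M-m)h$.

Let each segment be a query, with length $e^{a_k}$ and slope $e^{\eps d_k}$. Then $P(\infty)=1/S$, and $Q(k)/P(k)=e^{\eps d_k}/(r(s_{k-1})r(s_k))$ for finite $k$. As $h\to0$ and then $S\to\infty$, the law of $Q/P$ under $P$ therefore converges to that of $L_\kappa$. All values lie in $[m/M^2,M/m^2]$, where $\Phi$ is continuous, so the expectations converge.
\end{proof}

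\subsection{R\'enyi divergence and privacy profile}

When $g$ is continuous and piecewise $C^1$, Lemma~\ref{lem:parts} and the tails of $R_\kappa$ give
\begin{equation}\label{eq:tail}
\E\,\Phi(L_\kappa)=g(1)+\int_1^\kappa g'(r)\,\omega(r)\,dr .
\end{equation}
So if $g'\ge0$ to the left of some point and $g'\le0$ to its right, that point is an optimal $\kappa$.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(a) Take $\Phi(y)=y^{-\beta}$. Its chord over $[m,M]$ is
\[
\ell(r)=m^{-\beta}-\gamma(r-m)=\gamma\Big(\frac\alpha\beta\kappa_\alpha-r\Big).
\]
Then $A(r)=r^{2\beta}\ell(r)$ and $B(r)=-\gamma r^{2\beta}$, so $g(1)=\ell(1)$ and $g'(r)=2\alpha\gamma r^{2\beta-1}(\kappa_\alpha-r)$. The point $\kappa_\alpha=\int_m^My^\beta dy\big/\int_m^My^{\beta-1}dy$ lies in $(m,M)$. By Theorem~\ref{thm:char} and \eqref{eq:tail}, the supremum of $e^{\beta D_\alpha(P\|Q)}$ over streams of type $[m,M]$ is $H_\alpha[m,M]$. The admissible streams are exactly those with a type in $\mathcal I$.

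(b) For real $t$ take $\Phi(y)=(1-e^ty)_+$, so that $\E_P\Phi(Q/P)=\max_S(P(S)-e^tQ(S))$. Let $\kappa=(e^tmM)^{1/3}$. Direct differentiation gives
\[
g'(r)=\frac{2}{M-m}\Big(\frac{\kappa^3}{r^3}-1\Big)\quad\text{if }e^tm<r^2<e^tM,
\]
and $g'=0$ outside this range. Suppose $1\le\kappa\le M$. Then $\kappa$ is optimal. Since $e^tM/\kappa^2=\kappa/m\ge1$, only the atom $L_\kappa=m/\kappa^2$ contributes. The supremum is therefore
\begin{equation}\label{eq:delta}
\frac{M-\kappa}{M-1}\cdot\frac{M-\kappa}{M-m}\cdot\Big(1-\frac\kappa M\Big)=\frac{(M-\kappa)^3}{M(M-1)(M-m)} .
\end{equation}
It vanishes at $\kappa=M$, and so also for larger $t$. For type $[e^{-\eps},e^\eps]$ and $t\ge0$ this is $\delta_\gen(t)$.

Now let $M=e^\eps$. For type $[1,M]$ and $t\ge-\eps$, \eqref{eq:delta} gives $\delta_+(t)=(e^{2\eps/3}-e^{t/3})_+^3/(M-1)^2$. Type $[1/M,1]$ exchanges $P$ and $Q$. Passing to complements shows that its supremum is $\delta_-(t)=1-e^t+e^t\delta_+(-t)$ for $0\le t\le\eps$. This vanishes at $t=\eps$, so the supremum is $0$ afterwards. For $0\le t\le\eps$, expanding the cubes gives
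\[
(M-1)^2\big(\delta_+(t)-\delta_-(t)\big)=2Me^{t/3}(e^{t/3}-1)\Big(3\cosh\frac\eps3-2\cosh\frac t3-1\Big)\ge0 .
\]
Hence $\delta_\mon=\delta_+$ on $t\ge0$.
\end{proof}

\begin{corollary}\label{cor:twobr}
Every stream of type $[m,M]$ satisfies $D_\alpha(P\|Q)\le2\alpha\rbr(\ln(M/m))$.
\end{corollary}

\begin{proof}
Let $b(r)=r^\beta\ell(r)$, so that $g'=2r^\beta b'$ in part (a) above. We have $\omega\le\ell/\ell(1)$, since both sides equal $1$ at $r=1$, both are affine on each side of $1$, and $\ell>0$. Also $b(1)=\ell(1)\ge1$, and $b$ increases as $r$ moves from $1$ to $\kappa_\alpha$. Thus
\[
H_\alpha[m,M]\le b(1)+\int_1^{\kappa_\alpha}\frac{2bb'}{b(1)}=\frac{b(\kappa_\alpha)^2}{b(1)}\le b(\kappa_\alpha)^2 .
\]
Finally $b(r)=\E(Y/r)^{-\beta}$ for $Y\in\{m,M\}$ with mean $r$. This is $e^{\beta D_\alpha}$ for a pair with likelihood ratio $Y/r$, to which Proposition~\ref{prop:br} applies with $\eta=\ln(M/m)$.
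\end{proof}

\subsection{Optimal composition analysis of SVT}

Consider $j$ calls with fresh noise, where each stream is chosen adaptively and has some type in $\mathcal I$. In the monotonic case the direction may differ between calls. For real $t$, let $\delta_j(t)$ be the supremum of $P(S)-e^tQ(S)$ over all such interactions and all sets $S$ of transcripts. For $t\ge0$ this is the least $\delta$ for which the composition is always $(t,\delta)$-DP.

\begin{corollary}\label{cor:comp}
We have $\delta_0(t)=(1-e^t)_+$ and $\delta_j(t)=\max_{[m,M]\in\mathcal I}\max_{\kappa\in[m,M]}\E\,\delta_{j-1}(t+\ln L_\kappa)$.
\end{corollary}

\begin{proof}
Fix the first stream, with output laws $P_1,Q_1$. The later streams and the event can be optimized separately for each first outcome. This gives the value $\E_{P_1}\Phi(Q_1/P_1)$ with $\Phi(y)=\delta_{j-1}(t+\ln y)$. The function $\Phi$ is finite and is a supremum of affine functions of $y$, so Theorem~\ref{thm:char} applies.
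\end{proof}

\section{Concentrated privacy constants}\label{app:constants}

In this section we reduce the constants to an infinitesimal problem, and prove Theorems~\ref{thm:constant}, \ref{thm:all} and~\ref{thm:sharp}.

\subsection{Reduction to the score}

For all three distributions,
\begin{equation}\label{eq:P}
P_a(k)=\E\Big[(1-F(Z-a_k))\prod_{i<k}F(Z-a_i)\Big],
\end{equation}
where for $k=\infty$ the first factor is omitted and the product is over $i\le n$. This is positive. It is $C^1$ in $a$ by dominated convergence, because $Z$ has a density and $F$ is Lipschitz with $F'$ continuous except possibly at one point. Define the \emph{score}
\[
\sigma(k)=\frac{d}{dt}\ln P_{a+td}(k)\Big|_{t=0}.
\]
It is linear in $d$ and has mean zero under $P_a$. For $\lambda>0$ and $\beta=\lambda/\eps$,
\begin{equation}\label{eq:limit}
\exp\big(\beta D_\alpha(P_a\|P_{a+\eps d})\big)=\E_{P_a}(P_{a+\eps d}/P_a)^{-\lambda/\eps}\longrightarrow\E_{P_a}e^{-\lambda\sigma}\qquad(\eps\to0).
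\end{equation}

\begin{lemma}\label{lem:score}
For either class of queries, $C_N(\theta)=\sup\lambda^{-2}\ln\E_{P_a}e^{-\lambda\sigma}$. The supremum is over $n$, $a$, admissible $d$ and $\lambda>0$, or equivalently $\lambda\ne0$.
\end{lemma}

\begin{proof}
Call the supremum $S$. The sign of $\lambda$ is immaterial because $-d$ is admissible whenever $d$ is. The logarithm of the left side of \eqref{eq:limit} is at most $C_N(\theta)\alpha\beta\eps^2$, which tends to $C_N(\theta)\lambda^2$. Hence $S\le C_N(\theta)$.

Conversely, fix $a,d,\eps,\alpha$. Let $Q_t=P_{a+t\eps d}$, and let $\sigma_t$ be the score at $a+t\eps d$. For a positive function $h$ on outcomes and $t\in[0,1]$, put
\[
p(t)=1+\frac{1-t}{\beta},\qquad G(t)=\frac1{p(t)}\ln\E_{Q_t}h^{p(t)} .
\]
Let $\mu_t$ be the distribution proportional to $h^{p(t)}Q_t$. Differentiation and the Gibbs variational inequality give
\[
G'(t)=\frac{\beta p\eps\,\E_{\mu_t}\sigma_t-\mathrm{KL}(\mu_t\|Q_t)}{\beta p^2}\le\frac{\ln\E_{Q_t}e^{\beta p\eps\sigma_t}}{\beta p^2}\le S\beta\eps^2 .
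\]
Take $h=(Q_1/Q_0)^\beta$ and write $D=D_\alpha(Q_1\|Q_0)$. Then $G(1)=\beta D$ and $G(0)=\beta^2D/\alpha$. Thus $\beta D/\alpha\le S\beta\eps^2$, that is, $D\le S\alpha\eps^2$. Every ordered pair of neighbors has this form with $\eps=\eps_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Fix $\lambda>0$, put $\beta=\lambda/\eps$, substitute $r=e^{\eps v}$ in \eqref{eq:H}, and let $\eps\to0$. Then $\alpha\eps\to\lambda$, $r^{2\beta-1}\to e^{2\lambda v}$ and $\omega(r)\to1-|v|$, uniformly in $v$. The remaining limits are as follows, where in the second row we also replace $v$ by $-v$.
\[
\begin{array}{c|ccc|c}
[m,M]&\ell(1)&\eps\gamma&\eps^{-1}\ln\kappa_\alpha&H_\alpha[m,M]\\\hline
{}[1,e^\eps]&1&1-e^{-\lambda}&(1-e^{-\lambda})^{-1}-\lambda^{-1}&H_\mon(\lambda)\\
{}[e^{-\eps},1]&1&e^\lambda-1&(e^{\lambda}-1)^{-1}-\lambda^{-1}&H_\mon(-\lambda)\\
{}[e^{-\eps},e^\eps]&\cosh\lambda&\sinh\lambda&\coth\lambda-\lambda^{-1}&H_\gen(\lambda)
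\end{array}
\]
By \eqref{eq:limit} and Theorem~\ref{thm:exact}(a), $\E e^{-\lambda\sigma}$ is at most $\max\{H_\mon(\lambda),H_\mon(-\lambda)\}$ for monotonic queries, and at most $H_\gen(\lambda)$ in general. Lemma~\ref{lem:score} gives $C^\mon_\gum(1)\le c_\mon$ and $C^\gen_\gum(1)\le c_\gen$. Conversely, Theorem~\ref{thm:exact}(a) shows $\ln H_\alpha[m,M]\le C_\gum(1)\alpha\beta\eps^2$ for the corresponding class. The same limits then give the reverse inequalities.

The numerical lower bounds follow from $H_\mon(1.8)>2.09$ and $H_\gen(1.25)>2.23$. The upper bounds are the case $\theta=1$ of Theorem~\ref{thm:all}, which we prove independently next.
\end{proof}

\subsection{Laplace and Gumbel noise at any ratio}

Let $\psi=-F''/F'$, which is $\operatorname{sign}z$ for $\lap$ and $1-e^{-z}$ for $\gum$. Let $\Lambda(\zeta)=\ln\E e^{\zeta\psi(\nu_0)}$. The next display gives $\Lambda$, and defines a number $\zeta_N$ and a function $v$ on $(-\infty,\zeta_N)$.
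\[
\begin{array}{c|ccc}
&\Lambda(\zeta)&\zeta_N&v(\zeta)\\\hline
\lap&\ln\cosh\zeta&\ln2&e^{-\zeta}/(2-e^\zeta)\\
\gum&\zeta-\ln(1+\zeta)\ \ (\zeta>-1)&1&e^{-\zeta}/(1-\zeta)
\end{array}
\]
In both cases $v$ decreases to $v(0)=1$ and then increases.

\begin{lemma}\label{lem:shift}
Let $\lambda\ne0$, $s\in\R$ and $V\ge1$. Suppose each $\zeta_i=\lambda d_i-s$ satisfies $\zeta_i<\zeta_N$ and $v(\zeta_i)\le V$. Then $\ln\E_{P_a}e^{-\lambda\sigma}\le\ln V+\Lambda(\theta s)$.
\end{lemma}

\begin{proof}
Let $c=s/\lambda$, $p_i=1-F(Z-a_i)$ and $q_i=F'(Z-a_i)$. Given $Z$, the score in the direction $d-c\mathbf 1$ is
\[
\sigma_Z(k)=(d_k-c)\frac{q_k}{p_k}-\sum_{i<k}(d_i-c)\frac{q_i}{1-p_i},
\]
without the first term if $k=\infty$. In \eqref{eq:P}, moving $a$ in the direction $\mathbf 1$ is the same as decreasing $Z$. Integrating by parts in $Z$ therefore gives $\sigma(K)=\E[\sigma_Z(K)-c\theta\psi(\nu_0)\mid K]$. By Jensen's inequality,
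\[
\E e^{-\lambda\sigma}\le\E\Big[e^{\theta s\psi(\nu_0)}\,\E\big[e^{-\lambda\sigma_Z(K)}\mid Z\big]\Big].
\]
We show that the inner expectation is at most $V$, by backward induction over the queries from the terminal value $1\le V$. Dropping indices, the inductive step is
\begin{equation}\label{eq:step}
p\,e^{-\zeta q/p}+(1-p)\,e^{\zeta q/(1-p)}\,V\le V .
\end{equation}

For $\lap$, $q=\min(p,1-p)$. The left side of \eqref{eq:step} is convex in $p$ on each of $(0,\frac12]$ and $[\frac12,1)$, because each term is a perspective of an exponential and $q$ is affine there. Its limits at $p=0$ and $p=1$ are $V$ and $1$. At $p=\frac12$ the inequality is equivalent to $v(\zeta)\le V$.

For $\gum$, write $1-p=e^{-w}$. Then $p=\int_0^we^{-t}dt$ and $q=we^{-w}=\int_0^w(1-t)e^{-t}dt$. Jensen's inequality bounds the first term of \eqref{eq:step} by
\[
\int_0^we^{-\zeta(1-t)}e^{-t}dt=v(\zeta)\big(1-e^{-(1-\zeta)w}\big).
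\]
The second term equals $e^{-(1-\zeta)w}V$, so the sum is at most $V$.
\end{proof}

\begin{lemma}\label{lem:calc}
For all real $\lambda$,
\begin{align}
2\rbr(2\lambda)-\ln\cosh\lambda&\le\tfrac{19}{36}\lambda^2,\label{eq:c1}\\
\tfrac1{16}(5e^{-\lambda}+7+3e^\lambda+e^{2\lambda})&\le e^{3\lambda^2/7},\label{eq:c2}\\
\tfrac18(\cosh3\lambda+7\cosh\lambda)&\le e^{\lambda^2}.\label{eq:c3}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{eq:c1}, both sides are even, so take $\lambda>0$. Let
\[
u=\coth\lambda-\frac1\lambda=\sum_{j\ge1}\frac{2\lambda}{\lambda^2+\pi^2j^2},\qquad\text{so that}\quad u'=1-u^2-\frac{2u}\lambda .
\]
The ratio $u/\lambda$ decreases from $\frac13$. Hence $u'\le u/\lambda$, which gives $\lambda u\le3u^2/(1-u^2)$. The function $\rbr(2\lambda)=\lambda u+\ln(\sinh\lambda/\lambda)$ has derivative $\lambda(1-u^2)$, and $\tanh\lambda=\lambda/(1+\lambda u)$. With $y=1+2u^2$, the derivative of the left side of \eqref{eq:c1}, divided by $\lambda$, is
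\[
2(1-u^2)-\frac1{1+\lambda u}\le2(1-u^2)-\frac{1-u^2}{1+2u^2}=\frac72-y-\frac3{2y}\le\frac72-\sqrt6<\frac{19}{18}.
\]
Integrating from $0$ proves \eqref{eq:c1}.

The left side of \eqref{eq:c2} is $1+\sum_{i\ge2}b_i\lambda^i$ with $b_i=(2^i+3+5(-1)^i)/(16\,i!)\ge0$. Bound the odd powers by $\lambda^3\le\frac67\lambda^2+\frac7{24}\lambda^4$, and by $\lambda^{2j+1}\le\frac7{10}\lambda^{2j}+\frac5{14}\lambda^{2j+2}$ for $j\ge2$. The result is $1+\sum_{j\ge1}e_j\lambda^{2j}$, where
\[
e_1=\tfrac37,\qquad e_2=\tfrac{11}{120},\qquad e_j=\tfrac5{14}b_{2j-1}+b_{2j}+\tfrac7{10}b_{2j+1}\quad(j\ge3).
\]
Here $e_2<\frac9{98}$, $e_3<0.013$ and $e_4<0.0011$, so $e_j\le(3/7)^j/j!$ for $j\le4$. For $i\ge3$ we have $b_{i+2}\le5b_i/((i+1)(i+2))$. Hence $e_{j+1}/e_j\le\frac5{2j(2j+1)}\le\frac3{7(j+1)}$ for $j\ge4$, and the bound on $e_j$ holds for all $j$.

Comparing coefficients reduces \eqref{eq:c3} to $(9^j+7)/8\le(2j)!/j!$. This holds for $j\le2$. Each later step multiplies the left side by at most $9$ and the right side by at least $10$.
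\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
We apply Lemmas~\ref{lem:score} and~\ref{lem:shift} with $\lambda$ of either sign. For monotonic queries we may then assume $d\in[0,1]^n$. Choose $s$ as in the table. Substitution shows that, at both endpoints of the range of $d_i$, we have $\lambda d_i-s<\zeta_N$ and $v(\lambda d_i-s)=V$. Between the endpoints $v\le V$.
\[
\begin{array}{l|ccc|cc}
&s&\ln V&\ln V+\Lambda(s)&c_0&c_1\\\hline
\gum,\ \mon&\frac{\lambda}{1-e^{-\lambda}}-1&\rbr(\lambda)&2\rbr(\lambda)&\frac18&\frac14\\[3pt]
\gum,\ \gen&\lambda\coth\lambda-1&\rbr(2\lambda)&2\rbr(2\lambda)-\ln\cosh\lambda&\frac12&\frac{19}{36}\\[3pt]
\lap,\ \mon&\ln\frac{1+e^\lambda}2&2\ln\cosh\frac\lambda2&\ln\frac{5e^{-\lambda}+7+3e^\lambda+e^{2\lambda}}{16}&\frac14&\frac37\\[3pt]
\lap,\ \gen&\ln\cosh\lambda&2\ln\cosh\lambda&\ln\frac{\cosh3\lambda+7\cosh\lambda}8&1&1
\end{array}
\]
Hoeffding's lemma and Lemma~\ref{lem:calc} give $\ln V\le c_0\lambda^2$ and $\ln V+\Lambda(s)\le c_1\lambda^2$ in each row.

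For $\theta\le1$, convexity gives $\Lambda(\theta s)\le\theta\Lambda(s)$. So the constant is at most $(1-\theta)c_0+\theta c_1$.

For $\theta\ge1$ we use the two general rows. There $0\le s\le\lambda^2/3$ for $\gum$ and $0\le s\le\lambda^2/2$ for $\lap$. Since $\Lambda'\le1$, we have $\Lambda(\theta s)\le\Lambda(s)+(\theta-1)s$. The constants are thus at most $\frac{19}{36}+\frac{\theta-1}3$ and $1+\frac{\theta-1}2$.
\end{proof}

\subsection{Exponential noise and large ratios}

The following is the infinitesimal form of the one-sided bounds of \citet[Appendix A]{durfee23}.

\begin{lemma}\label{lem:range}
For all three distributions, $-(\theta+1)\le\sigma\le1$ if $d\in[0,1]^n$, and $|\sigma|\le\theta+2$ if $d\in[-1,1]^n$.
\end{lemma}

\begin{proof}
For $t\ge0$, each density satisfies $F'(z+t)\ge e^{-t}F'(z)$, and hence so does $1-F$. Let $d\in[0,1]^n$. Comparing factors in \eqref{eq:P} gives $P_{a+td}\le e^tP_a$. Comparing them after the substitution $z\mapsto z+t$ in the integral over $Z$ gives $P_{a+td}\ge e^{-(\theta+1)t}P_a$. Now let $t\to0$. A general $d$ is a difference of two vectors in $[0,1]^n$.
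\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We use Lemma~\ref{lem:score} throughout.

\emph{Exponential noise.} The upper bound follows from Lemma~\ref{lem:range} and Proposition~\ref{prop:ks}. For one query with $a=0$ and $d=1$, we have $P_{td}(\infty)=e^{-\theta t}/(1+\theta)$ for $t\ge0$. The score then takes the two values $-\theta$ and $1$, which gives the lower bound. The two bounds together give the asymptotic formula.

For $\theta=1$ take $a=(0,0)$ and $d=(1,0)$. For $t\ge0$ we have $P_{td}(1)=1-\frac12e^{-t}$ and $P_{td}(2)=\frac16e^{-2t}$. The score is $1,-2,-\frac12$ with probabilities $\frac12,\frac16,\frac13$. Thus $\E e^{-\sigma/2}>1.184>e^{1/6}$, and $C^\mon_\expo(1)>\frac23$.

\emph{Upper bounds for $\lap$ and $\gum$.} Fix $0<\zeta<\zeta_N$. Since $v(0)=1$ and $v'(0)=0$, Lemma~\ref{lem:shift} with $s=0$ gives $\ln\E e^{-\lambda\sigma}\le B_\zeta\lambda^2$ for $|\lambda|\le\zeta$, with $B_\zeta$ independent of $\theta$ and of the stream. For $|\lambda|>\zeta$, Lemma~\ref{lem:range} gives
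\[
\ln\E e^{-\lambda\sigma}\le B_\zeta\zeta^2+(|\lambda|-\zeta)(\theta+2)\le\Big(B_\zeta+\frac{\theta+2}{4\zeta}\Big)\lambda^2 .
\]
Letting $\theta\to\infty$ and then $\zeta\to\zeta_N$ shows $\limsup C^\gen_N(\theta)/\theta\le1/(4\zeta_N)$.

\emph{Lower bounds for $\lap$ and $\gum$.} Fix $0<\eta<1$, and take $n=\lfloor\eta\theta\rfloor$, $a=0$ and $d=\mathbf 1$. Then
\[
P_a(\infty)=\E F(Z)^n,\qquad \sigma(\infty)=-\frac{n\,\E[F(Z)^{n-1}F'(Z)]}{\E F(Z)^n}.
\]
In both cases $F(0)=F'(0)=e^{-\zeta_N}$ and $F$ is log-concave, so $F(z)\le F(0)e^z$. As $\theta\to\infty$, the $n$th and $(n-1)$st powers of $F(Z)/F(0)$ converge to $e^{\eta\nu_0}$. They are dominated by the integrable variable $1+e^{\eta\nu_0}$, and $F'$ is bounded and continuous. Hence $\ln P_a(\infty)=-n\zeta_N+O(1)$ and $\sigma(\infty)=-n(1+o(1))$.

Keeping only this outcome and taking $\lambda=2\zeta_N$ gives $C^\mon_N(\theta)\ge(1+o(1))\,\eta\theta/(4\zeta_N)$. Letting $\eta\to1$ completes the proof.
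\end{proof}

\end{document}
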